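\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\DQ}{\nabla^{\sqrt Q}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hamilton Jacobi equations in Hilbert spaces with commuting drift and noise
and continuous final condition:\\ the cubic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

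\begin{abstract}
We study semilinear Kolmogorov equations for an Ornstein-Uhlenbeck process whose drift and
noise covariance commute. The final condition is bounded and continuous. The Hamiltonian need
not be convex, and its local Lipschitz constant grows at most like $|z|^{p-1}$. For $p<3$ there
is exactly one bounded continuous mild solution, the time integral being improper at the final
time. The exponent $3$ is sharp whenever the noise has rank at least three: for $p=3$ there are
smooth data with a continuum of solutions and, if the covariance also has a kernel, smooth data
with no solution. For $p=3$, adding $\theta|z|^2$ to the Hamiltonian leaves at most one solution
for all but countably many $\theta$. For $p>3$, uniqueness can fail for every $\theta$.
\end{abstract}

\section{Introduction}

The subject of this paper is the equation
\begin{equation}\label{K}
\left\{\begin{array}{l}
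\dfrac{\partial v}{\partial t}(t,x)+\mathcal Lv(t,x)+\psi(\DQ v(t,x))+l(x)=0,
\qquad t\in[0,T),\ x\in H,\\[2mm]
v(T,x)=\phi(x),
\end{array}\right.
\end{equation}
in a real separable Hilbert space $H$. Here $\DQ v=\sqrt Q\,\nabla v$ is the gradient along
the noise, and $\mathcal Lf=\frac12\Tr(Q\nabla^2f)+\ip{Ax}{\nabla f}$ is the formal generator of
\begin{equation}\label{OU}
dX_s=AX_s\,ds+\sqrt Q\,dW_s,\quad s\in[t,T],\qquad X_t=x .
\end{equation}
Throughout, $A$ and $\sqrt Q$ commute. We say that $\psi$ is \emph{of order $p$} if
\[
|\psi(z)-\psi(z')|\le C(1+|z|^{p-1}+|z'|^{p-1})|z-z'| .
\]
In this setting Masiero \cite{M} solved \eqref{K} in two cases: for every $p\ge2$ when $\phi$ is
bounded and Lipschitz continuous, and for $p=2$ when $\phi$ is only bounded and continuous.
Neither result uses convexity of $\psi$. We ask for which $p$ the second result is true.
Its proof rests on the theory of quadratic backward stochastic differential equations (BSDEs),
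which breaks down for $p>2$ by \cite{DHB}. This suggests that the critical exponent is $2$.
We show that it is $3$, provided that $Q$ has rank at least three.

To be more precise, let $\Lambda(r)$ bound the Lipschitz constant of $\psi$ on the ball of
radius $r$. If
\begin{equation}\label{test}
\int_1^\infty\frac{\Lambda(r)}{r^3}\,dr<\infty,
\end{equation}
then \eqref{K} has a unique bounded continuous mild solution for all $\phi,l\in C_b(H)$
(Theorem \ref{th:wp}). In the variation of constants formula, the time integral is allowed to be
improper at $T$. Condition \eqref{test} covers $p<3$, and also
\begin{equation}\label{logscale}
\Lambda(r)=O\big(r^2(\log r)^{-\beta}\big)\qquad(r\to\infty)
\end{equation}
with $\beta>1$.

The main result goes in the opposite direction. Let $Q$ have rank at least three. For every
$\beta<1$ we construct a smooth $\psi$ satisfying \eqref{logscale}, and a bounded smooth $\phi$,
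for which \eqref{K} has a continuum of solutions (Theorem \ref{th:many}). For these solutions
all the integrals converge absolutely. If in addition $\ker Q\ne\{0\}$, another bounded smooth
final condition gives no solution at all (Theorem \ref{th:none}). Taking $\beta=0$ settles the
case $p=3$.

The exponent $3$ is critical in a second sense. If $\psi$ is of order $3$ and $\phi,l$ are given,
the equation with Hamiltonian $\psi(z)+\theta|z|^2$ has at most one solution for all but countably
many $\theta\in\R$ (Theorem \ref{th:generic}). As soon as $\beta<0$, our example has a continuum
of solutions for every $\theta$. We do not decide the case $\beta=1$, nor whether such examples
exist when $Q$ has rank one or two.

Locally Lipschitz Hamiltonians in Hilbert spaces were treated in \cite{G}, for Lipschitz final
conditions and a strong Feller semigroup. Masiero and Richou \cite{MR} allow superquadratic
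Hamiltonians and unbounded final conditions, which must be locally Lipschitz with controlled
growth. The results of \cite{M} for continuous final conditions were extended in \cite{M15,ABM},
still for quadratic Hamiltonians. In finite dimensions, bounded continuous data are treated in
\cite{GGK} for $\psi(z)=|z|^p$ and in \cite{DHB} for convex $\psi$. Nonconvex superlinear
Hamiltonians are treated in \cite{D} for uniformly continuous data. The final conditions in our
examples are not uniformly continuous.

It is also shown in \cite{DHB} that a superquadratic BSDE can have infinitely many bounded
solutions. Those solutions are built path by path, by means of stopping times, and do not give
different solutions of \eqref{K}. In fact the generators in \cite{DHB} are convex, and convexity
excludes the phenomenon found here (Remark \ref{rem:convex}). For uniqueness and its failure in
first order equations see \cite{CL}. We know of no earlier result identifying the threshold $p=3$
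for \eqref{K}, even in finite dimensions.

Let us describe the ideas. A coupling argument bounds $|\DQ v(s,\cdot)|$ by $c(T-s)^{-1/2}$,
whatever $\psi$ is. The difference of two solutions is therefore a martingale after adding to
\eqref{OU} a drift of size $\Lambda(c(T-s)^{-1/2})$. A change of measure up to time $T$ would
require this drift to be square integrable. To use the continuity of $\phi$, however, it is enough
that the state converges as $s\uparrow T$. For this an integrable drift suffices, and that is
condition \eqref{test}.

A typical Hamiltonian in our examples is, for $q\in\R^3$,
\begin{equation}\label{model}
h(q)=\tfrac12\log^{1/4}(e+q_1^2+q_2^2)\,(q_1^2-q_2^2)+(q_1^2+q_2^2)\tanh q_3 .
\end{equation}
The drift generated by the first term steers two coordinates exactly to the origin of the plane.
This makes the time integral of the squared gradient diverge. The second term converts the
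divergence into an infinite displacement of the third coordinate. The solution then depends on a
value at infinity, which $\phi$ does not prescribe. The proof replaces this picture by an explicit
subsolution.

Section \ref{s:prel} collects the hypotheses and some standard facts. Section \ref{s:sub} deals
with condition \eqref{test}, and Section \ref{s:gen} with generic uniqueness. The examples are
constructed in Section \ref{s:ex}. Section \ref{s:heat} specializes the results to the stochastic
heat equation and to $\R^3$.

\section{Preliminaries on the Ornstein-Uhlenbeck process and on mild solutions}\label{s:prel}

\begin{hypothesis}\label{hAQ}
\begin{enumerate}
\item $A$ generates a strongly continuous semigroup in $H$. We set
$M=\sup_{t\le T}\|e^{tA}\|$.
\item $Q$ is bounded, selfadjoint and nonnegative, and $Q_t=\int_0^te^{sA}Qe^{sA^*}ds$ has finite
trace for $t\le T$.
\item $e^{tA}\sqrt Q=\sqrt Q\,e^{tA}$ for every $t\ge0$.
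\end{enumerate}
\end{hypothesis}

\begin{hypothesis}\label{hpsi}
The functions $\phi$ and $l$ belong to $C_b(H)$. The function $\psi:H\to\R$ satisfies $\psi(0)=0$
and, for a nondecreasing $\Lambda:[0,\infty)\to[0,\infty)$,
\[
|\psi(z)-\psi(z')|\le\Lambda(|z|\vee|z'|)\,|z-z'|,\qquad z,z'\in H .
\]
\end{hypothesis}

Given a cylindrical Wiener process $W$ in $H$, let
\[
X_s=X_s^{t,x}=e^{(s-t)A}x+\int_t^se^{(s-r)A}\sqrt Q\,dW_r,\qquad P_{s-t}f(x)=\E f(X_s^{t,x}).
\]
The variable $X_s^{t,x}$ is mean square continuous in $(t,s,x)$, and we work with a predictable
version. A function $f$ is $\sqrt Q$-differentiable at $x$ if there is $\DQ f(x)\in H$ such that
$\frac d{dr}f(x+r\sqrt Q\xi)|_{r=0}=\ip{\DQ f(x)}\xi$ for all $\xi\in H$.

\begin{definition}\label{def}
A \emph{mild solution} of \eqref{K} is a function $v\in C_b([0,T]\times H)$ with $v(T,\cdot)=\phi$
and the following properties.
\begin{enumerate}
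\item For $t<T$, $v(t,\cdot)$ is $\sqrt Q$-differentiable. The map $\DQ v$ is Borel, and it is
bounded on $[0,S]\times H$ for each $S<T$.
\item For $0\le t\le S<T$ and $x\in H$,
\begin{equation}\label{mild}
v(t,x)=P_{S-t}[v(S,\cdot)](x)+\int_t^SP_{s-t}\big[\psi(\DQ v(s,\cdot))+l\big](x)\,ds .
\end{equation}
\end{enumerate}
We call $v$ \emph{regular} if moreover $\DQ v$ is continuous on $[0,T)\times H$ and, for all $(t,x)$,
\begin{equation}\label{reg}
\int_t^TP_{s-t}\big[|\DQ v(s,\cdot)|^2+|\psi(\DQ v(s,\cdot))|\big](x)\,ds<\infty .
\end{equation}
\end{definition}

The same terminology, and the results below, apply on any subinterval of $[0,T]$. Letting
$S\uparrow T$ in \eqref{mild} gives the variation of constants formula with an improper integral.
Up to the signs of $\psi$ and $l$, a solution in the sense of \cite[Definition 3.1]{M} is a mild
solution. Conversely, by Proposition \ref{pr:grad} below, a regular mild solution satisfies that
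definition with $\alpha=1/2$. We prove uniqueness and nonexistence in the larger class, and
nonuniqueness in the smaller one.

By commutation, $e^{tA}\sqrt Q\xi=\int_0^te^{(t-s)A}\sqrt Q\,(t^{-1}e^{sA}\xi)\,ds$. So for bounded
Borel $f$ the Cameron-Martin formula gives the known identity (cf.\ \cite[Section 2]{M})
\begin{equation}\label{bismut}
\ip{\DQ P_tf(x)}\xi=\frac1t\,\E\Big[f(X_t^{0,x})\int_0^t\ip{e^{sA}\xi}{dW_s}\Big].
\end{equation}
Hence $|\DQ P_tf|\le Mt^{-1/2}(P_tf^2)^{1/2}$, and $\DQ P_tf(x)$ is norm continuous on
$(0,T]\times H$ if $f\in C_b(H)$.

It follows, as in \cite{M05}, that \emph{a mild solution with continuous gradient exists when
$\psi$ is globally Lipschitz}. Indeed, for large $\mu$ the map
\[
Z\mapsto\DQ P_{T-t}\phi+\int_t^T\DQ P_{s-t}[\psi(Z(s,\cdot))+l]\,ds
\]
is a contraction on the space of continuous $Z:[0,T)\times H\to H$ with finite norm
$\sup e^{-\mu(T-t)}(T-t)^{1/2}|Z(t,x)|$. Its fixed point is the gradient of a solution.

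We shall use the connection with BSDEs only before the final time.

\begin{lemma}\label{le:bsde}
Assume Hypotheses \ref{hAQ} and \ref{hpsi}. Let $v$ be a mild solution, let $t\le S<T$, and set
$Z_s=\DQ v(s,X_s)$. On any stochastic basis, almost surely,
\begin{equation}\label{bsde}
v(t,x)=v(S,X_S)+\int_t^S\big(\psi(Z_s)+l(X_s)\big)ds-\int_t^S\ip{Z_s}{dW_s}.
\end{equation}
\end{lemma}

\begin{proof}
For bounded Borel $f$ and $s>t$ we have
\[
f(X_s)=P_{s-t}f(x)+\int_t^s\ip{\DQ P_{s-r}f(X_r)}{dW_r}.
\]
For $f=e^{i\ip\cdot a}$ this is It\^o's formula. The identity is stable under bounded pointwise
limits, because the integrands converge pointwise by \eqref{bismut} and form a Cauchy sequence in
$L^2$ by the It\^o isometry. The monotone class theorem gives the general case.

Apply the identity to $v(S,\cdot)$ and to $\psi(\DQ v(s,\cdot))+l$, integrate the latter in $s$,
and use the stochastic Fubini theorem. The resulting integrand at time $r$ is the
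$\sqrt Q$-gradient of the right side of \eqref{mild} at $(r,X_r)$, which is $Z_r$.
\end{proof}

For an $H$-valued predictable process $b$, bounded on $[t,S]$, let $\PP^b$ be the Girsanov measure
under which $W-\int_t^\cdot b_s\,ds$ is a Wiener process on $[t,S]$. Then \eqref{bsde} gives
\begin{equation}\label{gir}
v(t,x)=\E^b\Big[v(S,X_S)+\int_t^S\big(\psi(Z_s)-\ip{b_s}{Z_s}+l(X_s)\big)ds\Big].
\end{equation}
Moreover
\begin{equation}\label{shift}
X_S=\widetilde X_S+\int_t^Se^{(S-s)A}\sqrt Q\,b_s\,ds,
\end{equation}
where the law of $\widetilde X_S$ under $\PP^b$ is the law of $X_S$ under $\PP$. To linearize
$\psi$ we put
\[
\mathsf b_\psi(z,z')=\frac{\psi(z)-\psi(z')}{|z-z'|^2}\,(z-z')\quad(z\ne z'),
\qquad\mathsf b_\psi(z,z)=0 .
\]
Thus $\psi(z)-\psi(z')=\ip{\mathsf b_\psi(z,z')}{z-z'}$ and
$|\mathsf b_\psi(z,z')|\le\Lambda(|z|\vee|z'|)$.

\section{The semilinear Kolmogorov equation below the cubic threshold}\label{s:sub}

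\subsection{An a priori estimate}

The next bound adapts the reflection coupling of \cite{LR}. The fact that a Hamiltonian depending
only on the gradient drops out of such estimates is familiar from the doubling of variables in
finite dimensions; see \cite{AC,PP} for estimates of this kind. We reflect only part of the noise
and keep the rest for a change of measure.

\begin{proposition}\label{pr:grad}
Under Hypotheses \ref{hAQ} and \ref{hpsi}, every mild solution satisfies
\[
|\DQ v(t,x)|\le 2M\big(\|v\|_\infty+2T\|l\|_\infty\big)(T-t)^{-1/2},\qquad t<T,\ x\in H .
\]
\end{proposition}

\begin{proof}
Fix $t<S<T$, $r>0$ and a unit vector $\xi$. Let $\eta$ be a real Brownian motion independent of
$W$, with $\eta_t=r$, and let $\tau$ be its first zero after $t$. Put
\[
k_s=\frac{e^{(s-t)A}\xi}{\sqrt2\,M},\qquad\bar k_s=k_s1_{\{s\le\tau\}},\qquad
R_s=(I-\bar k_s\otimes\bar k_s)^{1/2}.
\]
Then $\|R_s^{-1}\|\le\sqrt2$. By L\'evy's theorem, $dW^\pm_s=R_s\,dW_s\pm\bar k_s\,d\eta_s$ defines
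two cylindrical Wiener processes. Let $X^\pm$ solve \eqref{OU} with noise $W^\pm$ and initial point
$x^\pm=x\pm r\sqrt Qk_t$. Commutation gives $e^{(s-s')A}\sqrt Qk_{s'}=\sqrt Qk_s$ for $s'\le s$, so
\[
X_s^+-X_s^-=2\eta_{s\wedge\tau}\sqrt Q\,k_s .
\]

Subtract the two identities \eqref{bsde}, with $Z^\pm_s=\DQ v(s,X^\pm_s)$. The terms containing
$Z^\pm$ are
\[
-\int_t^S\ip{R_s(Z_s^+-Z_s^-)}{dW_s-b_s\,ds}-\int_t^S\ip{Z^+_s+Z^-_s}{\bar k_s}\,d\eta_s,
\qquad b_s=R_s^{-1}\mathsf b_\psi(Z_s^+,Z_s^-).
\]
The process $b$ is bounded on $[t,S]$. Under $\PP^b$, $\eta$ is still a Brownian motion, and both
integrals have mean zero. Since $\PP^b(\tau>s)\le r\sqrt{2/(\pi(s-t))}$, we obtain
\[
|v(t,x^+)-v(t,x^-)|\le2r\sqrt{2/\pi}\,\big(\|v\|_\infty(S-t)^{-1/2}+2\|l\|_\infty(S-t)^{1/2}\big).
\]
Divide by $\sqrt2\,r/M$, then let $r\downarrow0$ and $S\uparrow T$.
\end{proof}

\subsection{Existence and uniqueness}

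\begin{theorem}\label{th:wp}
Assume Hypotheses \ref{hAQ} and \ref{hpsi} and condition \eqref{test}. Then \eqref{K} has a unique
mild solution $v$, and $\|v\|_\infty\le\|\phi\|_\infty+T\|l\|_\infty$. If $v'$ is the solution with
final condition $\phi'\in C_b(H)$, then
\begin{equation}\label{stab}
|v(t,x)-v'(t,x)|\le\E\max_{a\in\K}|\phi-\phi'|(X_T^{t,x}+a).
\end{equation}
Here $\K\subset H$ is a compact set depending only on $A,Q,T,\Lambda$ and on a bound for the
supremum norms of $\phi,\phi',l$.
\end{theorem}

\begin{proof}
\emph{Step 1: uniqueness and stability.} For $c>0$, the function
$\lambda(s)=\Lambda(c(T-s)^{-1/2})$ is integrable on $(0,T)$ by \eqref{test}. Let $\K$ be the closure of
\[
\Big\{\int_t^Se^{(S-s)A}\sqrt Q\,b_s\,ds:\ 0\le t\le S\le T,\ |b_s|\le\lambda(s)\Big\}.
\]
The operator $Jg=\int_0^Te^{sA}\sqrt Qg(s)\,ds$ from $L^2(0,T;H)$ to $H$ is compact, because
$JJ^*=Q_T$. The contribution of $\{\lambda\le R\}$ to the integrals above lies in the image under
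$J$ of a fixed ball. The rest has norm at most $M\|\sqrt Q\|\int_{\{\lambda>R\}}\lambda$, which
tends to zero as $R\to\infty$. Hence $\K$ is compact.

Suppose that $v,v'$ satisfy \eqref{mild} up to time $S$, with the same $\psi$ and $l$, and that
their gradients are bounded by $c(T-s)^{-1/2}$. Use \eqref{gir} and \eqref{shift} with
$b=\mathsf b_\psi(Z,Z')$. We get
\begin{equation}\label{stabS}
|v-v'|(t,x)\le\E\max_{a\in\K}|v-v'|(S,X_S^{t,x}+a),\qquad t\le S .
\end{equation}
By Proposition \ref{pr:grad} this applies to any two mild solutions, with $c$ determined by their
supremum norms and that of $l$. The function $(S,\xi)\mapsto\max_{a\in\K}|v-v'|(S,\xi+a)$ is
bounded and continuous. Letting $S\uparrow T$ gives \eqref{stab}, and in particular uniqueness.
The stated dependence of $\K$ will follow from the bound on $\|v\|_\infty$.

\emph{Step 2: approximation.} Let $\pi_n$ be the projection onto the closed ball of radius $n$.
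The function $\psi_n=\psi\circ\pi_n$ is globally Lipschitz and satisfies Hypothesis \ref{hpsi} with
the same $\Lambda$. Let $v_n$ be the corresponding solution. The process
$b=\mathsf b_{\psi_n}(Z,0)$ is bounded on the whole of $[t,T]$, so we may let $S\uparrow T$ in
\eqref{gir}:
\[
v_n(t,x)=\E^b\Big[\phi(X_T)+\int_t^Tl(X_s)\,ds\Big].
\]
Thus $\|v_n\|_\infty\le\|\phi\|_\infty+T\|l\|_\infty$, and $|\DQ v_n(s,\cdot)|\le c(T-s)^{-1/2}$
with $c$ independent of $n$. Hence $|b_s|\le\lambda(s)$. With
$\varepsilon(t)=M\|\sqrt Q\|\int_t^T\lambda$, it follows that
\[
|v_n(t,x)-\phi(x)|\le\omega(t,x):=\E\sup_{|a|\le\varepsilon(t)}|\phi(X_T^{t,x}+a)-\phi(x)|
+(T-t)\|l\|_\infty .
\]
The function $\omega$ is bounded. As $t\uparrow T$ it tends to zero uniformly on compact sets,
because $\omega(t_j,x_j)\to0$ whenever $t_j\uparrow T$ and $(x_j)$ converges.

Fix $S<T$ and $n,m\ge c(T-S)^{-1/2}$. The truncations are inactive on $[0,S]$, so by \eqref{stabS}
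\[
|v_n-v_m|(t,x)\le
\begin{cases}
2\,\E\sup_{a\in\K}\omega(S,X_S^{t,x}+a),&t\le S,\\
2\,\omega(t,x),&t\ge S .
\end{cases}
\]
The laws of $X_S^{t,x}$, for $0\le t\le S\le T$ and $x$ in a compact set, form a tight family.
Taking $S$ close to $T$, we see that $(v_n)$ is uniformly Cauchy on compact subsets of
$[0,T]\times H$. Its limit $v$ is continuous, satisfies the asserted bound, and equals $\phi$ at
time $T$.

\emph{Step 3: the limit is a solution.} Fix $S<T$ and $m\ge c(T-S)^{-1/2}$. Let $\tilde v$ be the
solution on $[0,S]$ with Hamiltonian $\psi_m$ and final condition $v(S,\cdot)$. For $n\ge m$, $v_n$
solves the same equation with final condition $v_n(S,\cdot)$. Step 1 on $[0,S]$ and dominated
convergence give $v_n\to\tilde v$. So $v=\tilde v$ on $[0,S]$.

The inequality $|v_n(t,x+\sqrt Q\xi)-v_n(t,x)|\le c(T-t)^{-1/2}|\xi|$ passes to the limit.
Therefore $|\DQ v|\le m$ on $[0,S)$, and there $\psi_m$ can be replaced by $\psi$. Since $S$ is
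arbitrary, $v$ is a mild solution.
\end{proof}

\begin{remark}
Suppose also that $\psi(z)\le C(1+|z|)$, as is the case for the control Hamiltonians of \cite{M}.
By Proposition \ref{pr:grad}, the positive part of $\psi(\DQ v)$ is then integrable up to $T$. Since
the improper integral converges, it converges absolutely.
\end{remark}

\section{The semilinear Kolmogorov equation in the cubic case: generic uniqueness}\label{s:gen}

For $p=3$ the pointwise bound on the drift is no longer integrable. A strict quadratic gap between
two Hamiltonians gives a bound in the mean instead. We write
\[
\psi^\theta(z)=\psi(z)+\theta|z|^2,\qquad\theta\in\R .
\]

\begin{proposition}\label{pr:comp}
Assume Hypotheses \ref{hAQ} and \ref{hpsi}, with $\psi$ of order $3$, and let $\theta<\theta'$. Let
$v$ and $v'$ be mild solutions for the data $(\psi^\theta,l,\phi)$ and $(\psi^{\theta'},l,\phi')$.
If $\phi\le\phi'$ on $e^{(T-t)A}x+(\ker Q)^\perp$, then $v(t,x)\le v'(t,x)$.
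\end{proposition}

\begin{proof}
We may suppose $t<T$. Put $\varepsilon=(\theta'-\theta)/2$ and
$b=\mathsf b_{\psi^{\theta+\varepsilon}}(Z,Z')$. Then $|b|\le C(1+|Z|^2+|Z'|^2)$. The measures
$\PP^b$ on the intervals $[t,S]$, $S<T$, are consistent. Let $\mu_S$ be the law of $X_S$ under
$\PP^b$. By \eqref{gir},
\begin{equation}\label{gap}
(v-v')(t,x)=\int_H(v-v')(S,\cdot)\,d\mu_S-\varepsilon\,\E^b\int_t^S(|Z_s|^2+|Z'_s|^2)\,ds .
\end{equation}
So the nondecreasing function $m(S)=\E^b\int_t^S|b_s|\,ds$ is bounded. For $S<S'<T$,
\[
\E^b|X_{S'}-e^{(S'-S)A}X_S|\le(\Tr Q_{T-S})^{1/2}+M\|\sqrt Q\|\,\big(m(T-)-m(S)\big),
\]
and the right side tends to zero as $S\uparrow T$. For fixed $S$, the variable $e^{(S'-S)A}X_S$
converges in $L^1(\PP^b)$ as $S'\uparrow T$. Hence $(\mu_S)$ is Cauchy for the Wasserstein distance
of order one, and it converges weakly to a probability measure $\mu$.

By commutation $X_S-e^{(S-t)A}x\in(\ker Q)^\perp$, so $\mu$ is carried by
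$e^{(T-t)A}x+(\ker Q)^\perp$. Since $v-v'\in C_b([0,T]\times H)$, \eqref{gap} gives
$(v-v')(t,x)\le\int(\phi-\phi')\,d\mu\le0$.
\end{proof}

\begin{theorem}\label{th:generic}
Assume Hypotheses \ref{hAQ} and \ref{hpsi}, with $\psi$ of order $3$. For all but countably many
$\theta\in\R$, the equation with data $(\psi^\theta,l,\phi)$ has at most one mild solution.
\end{theorem}

\begin{proof}
We use the usual argument for the jumps of a monotone function. Let $(t_j,x_j)_j$ be dense in
$[0,T]\times H$. If there are two solutions for $\theta$, then for some $j$ a rational number $r$
lies strictly between their values at $(t_j,x_j)$. By Proposition \ref{pr:comp}, the same pair
$(j,r)$ cannot arise from two different values of $\theta$.
\end{proof}

\begin{remark}\label{rem:convex}
If $\psi$ is convex and G\^ateaux differentiable, the proof of Proposition \ref{pr:comp} gives
uniqueness for any $\Lambda$. Given two solutions $v,v'$, take $b=\nabla\psi(Z)$. Then
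$\ip bZ-\psi(Z)=\sup_z(\ip bz-\psi(z))\ge|b|-\Lambda(1)$, so \eqref{gir} bounds $m(S)$. It also
gives $(v-v')(t,x)\le\int(v-v')(S,\cdot)\,d\mu_S\to0$. The concave case is symmetric. So the
smooth Hamiltonians of the next section have to be neither convex nor concave.
\end{remark}

\section{The semilinear Kolmogorov equation in the cubic case: nonuniqueness and nonexistence}
\label{s:ex}

In this section $l=0$. The rank of $Q$ may be finite or infinite.

\begin{theorem}\label{th:many}
Assume Hypothesis \ref{hAQ}, let $Q$ have rank at least three, and let $\beta<1$. There are
$C^\infty$ functions $\phi$ and $\psi$, satisfying Hypothesis \ref{hpsi} and \eqref{logscale}, such
that \eqref{K} has a continuum of regular mild solutions. If $\beta<0$, they can be chosen so that
the same is true for the Hamiltonian $\psi^\theta$, for every $\theta\in\R$.
\end{theorem}

\begin{theorem}\label{th:none}
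Assume Hypothesis \ref{hAQ}, let $Q$ have rank at least three and a nontrivial kernel, and let
$\beta<1$. There are $C^\infty$ functions $\phi$ and $\psi$, satisfying Hypothesis \ref{hpsi} and
\eqref{logscale}, such that \eqref{K} has no mild solution.
\end{theorem}

We fix $\gamma\in(0,1)$ and an integer $N\ge2$ such that
\begin{equation}\label{par}
2\gamma+\beta<1,\qquad N\gamma>1 .
\end{equation}
If $\beta\ge0$ we set $\theta=0$. If $\beta<0$ we take $\gamma>1/2$ and $N=2$, and $\theta$ is any
fixed real number. Constants may depend on these parameters.

Points of $\R^3$ are written $y=(y',y_3)$ and $q=(q',q_3)$. For $z\in\R^2$ and $q\in\R^3$ put
\[
L(z)=\log(e+|z|^2),\qquad h_0(z)=\tfrac12L(z)^\gamma(z_1^2-z_2^2),\qquad
h(q)=h_0(q')+L(q')^{-\beta}|q'|^2\tanh q_3 .
\]
These functions are smooth, and
\begin{equation}\label{hbounds}
|\nabla h_0(z)|\le C|z|L(z)^\gamma,\qquad|\nabla h(q)|\le C(1+|q'|^2)L(q')^{-\beta},
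\end{equation}
\begin{equation}\label{sym}
h(-q_2,-q_1,-q_3)=-h(q_1,q_2,q_3).
\end{equation}
In the equations on $\R^3$ time runs forward.

\subsection{A profile in the plane}

The harmonic function $\frac12(\zeta_2^2-\zeta_1^2)$ solves
$\zeta\cdot\nabla f+(\partial_1f)^2-(\partial_2f)^2=0$. We need a modification of it that is bounded
above and satisfies an inequality, with enough room to absorb errors.

\begin{lemma}\label{le:f}
There is $f\in C^2(\R^2)$, with $f(0)=0$, $f\le6$ and $\nabla f$, $D^2f$ bounded, with the following
property. Put
\[
\Sigma=\tfrac12\big(\zeta\cdot\nabla f+(\partial_1f)^2-(\partial_2f)^2\big).
\]
On the set $\{f\ge-8\}$ we have $4|\zeta_1|\le|\zeta_2|+12$, $\Sigma\ge0$, and
\begin{equation}\label{room}
|\Delta f|\le C\,\Sigma^{1-1/N},\qquad|\zeta\cdot\nabla f|+|\nabla f|^2\le C\,\Sigma^{1/N}.
\end{equation}
\end{lemma}

\begin{proof}
Choose smooth even convex functions $g_1,g_2$ on $\R$, vanishing at $0$, such that
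\[
\begin{array}{lll}
g_1'(s)=s+s^{2N-1}\text{ near }0,\quad&g_1'(s)>s\text{ on }(0,1],&g_1'=4\text{ on }[1,\infty),\\[1mm]
g_2'(s)=s-s^{2N-1}\text{ near }0,&0<g_2'(s)<s\text{ on }(0,\infty),\quad&g_2'=1\text{ on }[2,\infty).
\end{array}
\]
Let $F(\zeta)=g_2(\zeta_2)-g_1(\zeta_1)$. Since $g_1(s)\ge4|s|-4$ and $g_2(s)\le|s|$, the inequality
$F\ge-8$ implies $4|\zeta_1|\le|\zeta_2|+12$. Convexity gives $0\le sg_1'-g_1\le4$ and
$0\le sg_2'-g_2\le2$, so
\begin{equation}\label{euler}
F-4\le\zeta\cdot\nabla F\le F+2 .
\end{equation}

Let $\Sigma_F$ be defined like $\Sigma$, with $F$ in place of $f$. Then
\[
2\Sigma_F=g_1'(\zeta_1)\big(g_1'(\zeta_1)-\zeta_1\big)+g_2'(\zeta_2)\big(\zeta_2-g_2'(\zeta_2)\big).
\]
On the strip $|\zeta_1|\le1$ both terms are nonnegative. There the sum vanishes only at $0$, is
comparable to $|\zeta|^{2N}$ near $0$, and tends to infinity with $|\zeta_2|$. If $|\zeta_1|\ge1$
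and $F\ge-8$, then \eqref{euler} gives $2\Sigma_F\ge-12+16-1=3$. So on $\{F\ge-8\}$, outside any
neighbourhood of $0$, $\Sigma_F$ has a positive lower bound.

Take $\Phi\in C^2(\R)$ with $\Phi(s)=s$ for $s\le5$, $0<\Phi'\le1$ on $[5,6)$, and
$\Phi'(s)=(6-s)_+^N$ for $s\ge11/2$. Then $\Phi\le6$ and $|\Phi''|\le C(\Phi')^{1-1/N}$. Put
$f=\Phi(F)$, so that $\{f\ge-8\}=\{F\ge-8\}$.

In a small disc about $0$ we have $f=F$, $\Delta f=O(|\zeta|^{2N-2})$ and $\nabla f=O(|\zeta|)$.
This proves \eqref{room} in the disc. On the rest of $\{f\ge-8\}$ we use
\[
2\Sigma=\Phi'(F)\big[(1-\Phi'(F))\,\zeta\cdot\nabla F+2\Phi'(F)\,\Sigma_F\big].
\]
Where $\Phi'(F)<1$ we have $F>5$, hence $\zeta\cdot\nabla F\ge1$. Thus $\Sigma\ge c\,\Phi'(F)$ for
some $c>0$. On the other hand $|\Delta f|\le C\Phi'(F)^{1-1/N}$, and
$|\zeta\cdot\nabla f|+|\nabla f|^2\le C\Phi'(F)$ by \eqref{euler}. This proves \eqref{room}.
\end{proof}

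\subsection{A subsolution entering from infinity}

Let $\chi(y')=\log\log(e+1/|y'|)$. Let $\rho(t,\cdot)$ be the convolution of $\chi$ with the
centered Gaussian density of covariance $tI$ on $\R^2$, so that $\partial_t\rho=\frac12\Delta\rho$.
For small $t>0$ put
\[
\tau=\log\frac1t,\qquad k=\tau^\gamma,\qquad\zeta=\frac{y'}{\sqrt{kt}},\qquad
w=e^{\rho(t,y')-y_3},
\]
and define
\[
U(t,y)=1+f(\zeta)-w .
\]
Note that $U\le7$, and that $f(\zeta)>-8$ and $w<14$ wherever $U>-7$.

\begin{lemma}\label{le:U}
There are $\delta,C>0$ such that, for all sufficiently small $t$ and at all points where $U>-7$, we
have $|\nabla U|\le\frac12t^{-1/2}$, $|D^2U|\le C/t$ and
\begin{equation}\label{resid}
\partial_tU-\tfrac12\Delta U-h(\nabla U)+2|\theta|\,|\nabla U|^2\le\frac C{t\,\tau^{1+\delta}} .
\end{equation}
\end{lemma}

\begin{proof}
We have $\chi\in W^{1,1}_{\rm loc}(\R^2)$. Distinguishing whether $|y'|\le t^{1/4}$ or not, we find
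\[
|\nabla\chi(y')|\le\frac1{|y'|\log(e+1/|y'|)}\le\frac4{\tau|y'|}+t^{-1/4}.
\]
The Gaussian convolution of $1/|y'|$ is at most $Ct^{-1/2}$. Therefore
\begin{equation}\label{rho}
|\nabla\rho|\le\frac C{\tau\sqrt t},\qquad
|D^2\rho|\le Ct^{-1/2}\|\nabla\rho(t/2,\cdot)\|_\infty\le\frac Ct .
\end{equation}
Now $\nabla U=(z,w)$, where
\[
z=z^0-w\nabla\rho,\qquad z^0=(kt)^{-1/2}\nabla f(\zeta).
\]
Both $|z^0|$ and $|z|$ are $o(t^{-1/2})$, uniformly on $\{U>-7\}$. The bounds on $\nabla U$ and
$D^2U$ follow. We also get $L\le\tau$ on the segment from $z^0$ to $z$, for small $t$.

Write $\partial_tU-\frac12\Delta U-h(\nabla U)=I_1+I_2+I_3$, where
\begin{align*}
I_1&=(\partial_t-\tfrac12\Delta)[f(\zeta)]-h_0(z^0),\\
I_2&=-(\partial_t-\tfrac12\Delta)w=\tfrac12w(1+|\nabla\rho|^2),\\
I_3&=h_0(z^0)-h_0(z)-L(z)^{-\beta}|z|^2\tanh w .
\end{align*}
By \eqref{rho}, $tI_2\le C\tau^{-2}$.

Since $\partial_t\zeta=-\frac1{2t}(1-\gamma/\tau)\zeta$, we have
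\[
tI_1=-\Sigma-\frac{\Delta f}{2k}+\frac\gamma{2\tau}\,\zeta\cdot\nabla f
+\frac12\Big(1-\frac{L(z^0)^\gamma}k\Big)\big((\partial_1f)^2-(\partial_2f)^2\big),
\]
with $\Sigma$ and the derivatives of $f$ evaluated at $\zeta$. The factor $1-L(z^0)^\gamma/k$ lies
in $[0,1]$. If $|\nabla f|\le1/\tau$, the last term is at most $\tau^{-2}$. Otherwise
$L(z^0)\ge\tau-3\log\tau$, and the factor is at most $3\tau^{-1}\log\tau$. By \eqref{room} and
Young's inequality,
\begin{align}
tI_1&\le-\Sigma+\frac Ck\,\Sigma^{1-1/N}+C\,\frac{\log\tau}\tau\,\Sigma^{1/N}+\tau^{-2}\notag\\
&\le-\frac\Sigma2+C\tau^{-N\gamma}+C\Big(\frac{\log\tau}\tau\Big)^{N/(N-1)}+\tau^{-2}.\label{I1}
\end{align}

Next, $\tanh w\ge cw$ on $[0,14]$ for some $c>0$. By \eqref{hbounds} and \eqref{rho},
\[
I_3\le w\Big(\frac{Ck|z|}{\tau\sqrt t}-cL(z)^{-\beta}|z|^2\Big)+\frac{Ck}{t\tau^2}.
\]
If $|z|\le t^{-1/4}$, the bracket is at most $Ct^{-3/4}$. Otherwise $\tau/2\le L(z)\le\tau$, so
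$L(z)^{-\beta}$ is comparable to $\tau^{-\beta}$. Maximizing in $|z|$ then bounds the bracket by
$Ck^2\tau^{\beta-2}/t$. Hence
\begin{equation}\label{I3}
tI_3\le C\big(t^{1/4}+\tau^{2\gamma+\beta-2}+\tau^{\gamma-2}\big).
\end{equation}

Finally, if $\theta\ne0$ then $N=2$, and \eqref{room} and \eqref{rho} give
\[
2|\theta|\,t|\nabla U|^2\le C\big(k^{-1}\Sigma^{1/2}+\tau^{-2}\big)
\le\frac\Sigma2+C\tau^{-N\gamma}+C\tau^{-2}.
\]
Add this to \eqref{I1}, \eqref{I3} and the bound for $tI_2$. By \eqref{par} and $\gamma<1$, every
remaining term is $O(\tau^{-1-\delta})$ for some $\delta>0$.
\end{proof}

\subsection{Reduction to three variables}

The space $\sqrt Q\,D(A^*)$ is dense in $(\ker Q)^\perp$, so its dimension is at least three. Choose
$\nu_1,\nu_2,\nu_3\in D(A^*)$ such that the vectors $\sqrt Q\nu_i$ are orthonormal. Put
\[
\Pi x=(\ip x{\nu_i})_{i=1}^3,\qquad\sigma(t)=\Pi e^{tA}\sqrt Q\in L(H,\R^3),\qquad
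G(t)=\sigma(t)\sigma(t)^* .
\]
The map $\sigma$ is Lipschitz continuous on $[0,T]$, and $G(0)=I$. Fix $t_1\in(0,T\wedge1]$ such
that $\frac12I\le G\le2I$ on $[0,t_1]$. In particular $\Pi e^{tA}$ is onto for $t\le t_1$. Our
Hamiltonian is
\[
\psi(z)=h(\sigma(0)z),\qquad z\in H .
\]
It satisfies \eqref{logscale} by \eqref{hbounds}.

Consider on $(0,t_1]\times\R^3$ the uniformly parabolic equation
\begin{equation}\label{pde}
\partial_tu=\tfrac12\Tr\big(G(t)D^2u\big)+\psi^\theta\big(\sigma(t)^*\nabla u\big).
\end{equation}
Let $u$ be a bounded classical solution, continuous up to $t=0$, whose gradient is bounded for $t$
away from $0$. Then
\begin{equation}\label{lift}
v(t,x)=u\big(T-t,\Pi e^{(T-t)A}x\big)
\end{equation}
is a mild solution on $[T-t_1,T]$, with Hamiltonian $\psi^\theta$ and final condition $u(0,\Pi x)$.
Indeed $\DQ v=\sigma(T-t)^*\nabla u$, and \eqref{mild} follows from It\^o's formula for the
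$\R^3$-valued martingale
\begin{equation}\label{Xi}
\Xi_s=\Pi e^{(T-s)A}X_s=\Pi e^{(T-t)A}x+\int_t^s\sigma(T-r)\,dW_r .
\end{equation}

We use two classical facts about \eqref{pde}, both valid for any real $\theta$. First, if the initial
condition is smooth and bounded together with all its derivatives, there is a bounded, uniformly
continuous classical solution. Its supremum norm and its Lipschitz constant in $y$ do not exceed
those of the initial condition. To see this, truncate the nonlinearity outside a large ball, solve
the truncated problem (see \cite[Chapter V]{LSU}), and compare the solution with constants and with
its own translates.

Second, the difference of a classical subsolution and a classical supersolution obeys the maximum
principle if it is bounded above. It is enough that the two differential inequalities hold, and the
two gradients are bounded, on the set where the difference is positive. On that set the difference
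satisfies a linear parabolic inequality with bounded coefficients.

We now define the data. Let $\Theta:\R^2\setminus\{0\}\to[-1,1]$ be smooth and homogeneous of degree
zero, with $\Theta=1$ where $|y_2|\ge2|y_1|$ and $\Theta=-1$ where $|y_1|\ge2|y_2|$. Let
$\kappa:\R\to[0,1]$ be smooth, with $\kappa=0$ on $(-\infty,-5]$ and $\kappa=1$ on $[-4,\infty)$. Put
\[
\varphi(y)=7\,\Theta(y')\,\kappa\big(y_3-\chi(y')\big)\quad(y'\ne0),\qquad\varphi(0,y_3)=0 .
\]
Since $\varphi$ vanishes near each point of the axis $y'=0$, it is smooth. Moreover $|\varphi|\le7$
and $|\nabla\varphi(y)|\le C(1+1/|y'|)$. For real $n>0$ and $a\in[-7,7]$ put
\[
\varphi_{n,a}(y)=\varphi(y)+\kappa(y_3-n)\big(a-\varphi(y)\big).
\]
This function equals $\varphi$ for $y_3\le n-5$ and equals $a$ for $y_3\ge n-4$. All its derivatives
are bounded, because on $\{y_3\le n\}$ the support of $\varphi$ stays at a positive distance from the
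axis. Let $u_{n,a}$ be the solution of \eqref{pde} with initial condition $\varphi_{n,a}$. Then
$|u_{n,a}|\le7$. The next lemma says that the influence of $a$ persists as $n\to\infty$.

\begin{lemma}\label{le:gap}
For every sufficiently small $t_*>0$ there is $y_*\in\R^3$ such that
\[
u_{n,7}(t_*,y_*)\ge\tfrac12,\qquad u_{n,-7}(t_*,y_*)\le-\tfrac12\qquad\text{for all }n>0 .
\]
\end{lemma}

\begin{proof}
We have
\[
\psi^\theta(\sigma(t)^*q)=h\big(\sigma(0)\sigma(t)^*q\big)+\theta\,G(t)q\cdot q,
\]
and both $G(t)$ and $\sigma(0)\sigma(t)^*$ are $I+O(t)$. Consider a point where $U>-7$, and use
Lemma \ref{le:U} and \eqref{hbounds}. Replacing $\Delta U$ by $\Tr(GD^2U)$ produces an error $O(1)$.
Replacing $h(\nabla U)$ by $h(\sigma(0)\sigma(t)^*\nabla U)$ produces an error
$O(t^{-1/2}\tau^{|\beta|})$. Both are absorbed by the right side of \eqref{resid}. Also
$|\theta\,Gq\cdot q|\le2|\theta||q|^2$.

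Since $\frac d{dt}\tau^{-\delta}=\delta t^{-1}\tau^{-1-\delta}$, there are $C_0>0$ and
$t_0\in(0,t_1]$ such that
\[
\underline u=U-C_0\tau^{-\delta}
\]
is a subsolution of \eqref{pde} on $\{\underline u>-7,\ 0<t\le t_0\}$. By \eqref{sym} and the same
error bounds, $\overline u(t,y)=-\underline u(t,y_2,y_1,y_3)$ is a supersolution on
$\{\overline u<7,\ 0<t\le t_0\}$. Neither function depends on $n$.

Fix $n$. We claim that $\underline u(t,\cdot)\le\varphi_{n,7}$ on $\R^3$ for all sufficiently small
$t$. It suffices to show that $\varphi(y)=7$ whenever $U(t,y)>-7$ and $y_3\le n-4$. At such a point
$w<14$, so
\[
\rho(t,y')<y_3+3\le n-1 .
\]
The function $\chi\wedge(n+1)$ is Lipschitz continuous. Hence, for small $t$,
$\rho(t,\cdot)\ge\chi\wedge(n+1)-1$ on all of $\R^2$. It follows that $\chi(y')<n$ and
$\chi(y')<y_3+4$. The second inequality gives $\kappa(y_3-\chi(y'))=1$. The first gives
$|y'|\ge r_n$ for some $r_n>0$. By Lemma \ref{le:f}, $4|y_1|\le|y_2|+12\sqrt{kt}$. For small $t$,
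depending only on $n$, these two facts imply $|y_2|\ge2|y_1|$. So $\Theta(y')=1$, and the claim is
proved.

As $\varepsilon\downarrow0$, $u_{n,7}(\varepsilon,\cdot)\to\varphi_{n,7}$ uniformly. Where
$\underline u>u_{n,7}$ we have $\underline u>-7$. So the maximum principle applies on
$[\varepsilon,t_0]$, and letting $\varepsilon\downarrow0$ gives $u_{n,7}\ge\underline u$ on
$(0,t_0]\times\R^3$. In the same way $u_{n,-7}\le\overline u$.

Take any $t_*\le t_0$ at which $C_0\tau^{-\delta}\le1/4$, and let $y_*=(0,0,\rho(t_*,0)+2)$. Then
\[
\underline u(t_*,y_*)=-\overline u(t_*,y_*)\ge1-e^{-2}-\tfrac14>\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{th:many}]
Let $\phi=\varphi\circ\Pi$. Neither $\phi$ nor $\psi$ depends on $\theta$. Fix $(t_*,y_*)$ as in
Lemma \ref{le:gap}, and let $m\in[-\frac12,\frac12]$. We construct a regular mild solution for
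$\psi^\theta$ which has the form \eqref{lift} on $[T-t_1,T]$, with $u(t_*,y_*)=m$. Since
$\Pi e^{t_*A}$ is onto, different values of $m$ give different solutions.

\emph{Step 1: passage to the limit.} By the maximum principle, $u_{n,a}(t_*,y_*)$ is continuous in
$a$. By Lemma \ref{le:gap}, for each integer $n\ge1$ there is $a_n$ such that $u_n=u_{n,a_n}$
satisfies $u_n(t_*,y_*)=m$. Proposition \ref{pr:grad}, applied through \eqref{lift}, gives
$|\nabla u_n(t,y)|\le Ct^{-1/2}$ uniformly in $n$ and $y$.

So the nonlinear term in \eqref{pde} is locally bounded, uniformly in $n$. Interior parabolic
estimates give local H\"older bounds on $\nabla u_n$, and then local Schauder bounds on $u_n$. A
subsequence converges in $C^{1,2}_{\rm loc}((0,t_1]\times\R^3)$ to a solution $u$ of \eqref{pde},
with $|u|\le7$, $|\nabla u|\le Ct^{-1/2}$ and $u(t_*,y_*)=m$.

\emph{Step 2: the initial condition.} For each $\bar y\in\R^3$ there is $K=K(\bar y)\ge1$ such that
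\[
|\varphi_{n,a}(y)-\varphi(\bar y)|\le K|y-\bar y|\qquad
\text{for all }y,\ a\text{ and all }n\ge\bar y_3+6 .
\]
If $\bar y'\ne0$ we can take $K(\bar y)=C(1+1/|\bar y'|)$. We have $\Tr G\le6$, and the nonlinear
term in \eqref{pde} is at most $CK^3$ in absolute value when $|\nabla u|\le K$. Hence
\[
\varphi(\bar y)\pm\Big(K\sqrt{|y-\bar y|^2+6t}+CK^3t\Big)
\]
are a supersolution and a subsolution. Comparing them with $u_n$ and passing to the limit, we obtain
\begin{equation}\label{mod}
|u(t,y)-\varphi(\bar y)|\le CK(\bar y)^3\big(|y-\bar y|+\sqrt t\,\big).
\end{equation}
Thus $u$ is continuous up to $t=0$, with $u(0,\cdot)=\varphi$. So \eqref{lift} defines a mild solution
$v$ on $[T-t_1,T]$ with final condition $\phi$.

\emph{Step 3: continuation to $[0,T]$.} Let $S=T-t_1/2$. Let $\tilde v$ be the solution on $[0,S]$
with the Lipschitz Hamiltonian $\psi^\theta\circ\pi_R$ and final condition $v(S,\cdot)$. For large
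$R$, $v$ solves the same problem on $[T-t_1,S]$. By Theorem \ref{th:wp}, $\tilde v=v$ there, and
$\|\tilde v\|_\infty\le7$. Proposition \ref{pr:grad} bounds $|\DQ\tilde v|$ on $[0,T-t_1]$ by
$14M(t_1/2)^{-1/2}$. So for large $R$ the truncation is inactive, and $\tilde v$ extends $v$ to a mild
solution on $[0,T]$. Its gradient is continuous on $[0,T)\times H$.

\emph{Step 4: proof of \eqref{reg}.} Fix $t<T$ and $x\in H$. Let $Y_s=v(s,X_s)$ and
$Z_s=\DQ v(s,X_s)$. For $s$ near $T$ we have $Y_s=u(T-s,\Xi_s)$, with $\Xi$ as in \eqref{Xi}. The
vector $\Xi_T$ is a nondegenerate Gaussian, and $|y'|^{-3/2}$ is locally integrable. Hence
$\E K(\Xi_T)^{3/2}<\infty$. By \eqref{mod}, the bound $|Y|\le7$ and the Cauchy-Schwarz inequality,
\[
\E|Y_s-Y_T|\le C\,\E\Big[K(\Xi_T)^{3/4}\big(|\Xi_s-\Xi_T|+\sqrt{T-s}\,\big)^{1/4}\Big]
\le C(T-s)^{1/8}.
\]
Let $s_j=T-2^{-j}$ with $j$ large, and let $d=1+|\beta|$. On $[s_j,s_{j+1}]$ we have
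$|Z_s|^2\le C2^j$. By the form of $h$, this gives $|\psi^\theta(Z_s)|\le Cj^d|Z_s|^2$. By
\eqref{bsde} and It\^o's formula,
\[
\E\int_{s_j}^{s_{j+1}}|Z_s|^2ds=\E(Y_{s_{j+1}}-Y_{s_j})^2
+2\,\E\int_{s_j}^{s_{j+1}}(Y_s-Y_{s_j})\,\psi^\theta(Z_s)\,ds\le Cj^d2^{-j/8}.
\]
Therefore $\E\int_{s_j}^{s_{j+1}}(|Z_s|^2+|\psi^\theta(Z_s)|)\,ds\le Cj^{2d}2^{-j/8}$, which is
summable in $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:none}]
Increasing $\beta$ strengthens \eqref{logscale}, so we may assume $0\le\beta<1$. Then $\theta=0$,
and the Hamiltonian $\psi$ defined above is of order $3$. Choose $\nu_0\in\ker Q\setminus\{0\}$. Put
\[
\tilde\varphi(y,r)=\varphi_{1/|r|,\,7\operatorname{sgn}r}(y)\quad(r\ne0),\qquad
\tilde\varphi(y,0)=\varphi(y),\qquad\phi(x)=\tilde\varphi\big(\Pi x,\ip x{\nu_0}\big).
\]
Near each point of $\{r=0\}$ we have $\tilde\varphi(y,r)=\varphi(y)$. So $\phi$ is smooth and bounded.

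The vectors $\nu_0,\dots,\nu_3$ are linearly independent. Take $t_*$ in Lemma \ref{le:gap} so small
that the vectors $e^{t_*A^*}\nu_i$ are independent too. There is then an affine map
$r\mapsto x(r)\in H$ with
\[
\Pi e^{t_*A}x(r)=y_*,\qquad\ip{e^{t_*A}x(r)}{\nu_0}=r .
\]

Suppose that $v$ is a mild solution. Fix $r\ne0$, and let $n=1/|r|$ and $a=7\operatorname{sgn}r$. On
$e^{t_*A}x(r)+(\ker Q)^\perp$ we have $\phi=\varphi_{n,a}\circ\Pi$. Let $u^{\pm\varepsilon}$ solve
\eqref{pde} with $\theta=\pm\varepsilon$ and initial condition $\varphi_{n,a}$. Proposition
\ref{pr:comp}, applied through \eqref{lift}, gives
\[
u^{-\varepsilon}(t_*,y_*)\le v(T-t_*,x(r))\le u^{\varepsilon}(t_*,y_*).
\]
The gradients of $u^{\pm\varepsilon}$ are bounded independently of $\varepsilon$. By the maximum
principle, $u^{\pm\varepsilon}\to u_{n,a}$ uniformly as $\varepsilon\downarrow0$. Hence
$v(T-t_*,x(r))=u_{n,a}(t_*,y_*)$. By Lemma \ref{le:gap}, this value is at least $1/2$ for every $r>0$
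and at most $-1/2$ for every $r<0$. This contradicts the continuity of $v$.
\end{proof}

\section{The stochastic heat equation and the finite dimensional case}\label{s:heat}

We end with the model considered in \cite{M}. Let $H=L^2(0,1)$, and let $A$ be the Dirichlet
Laplacian, with eigenfunctions $e_j$. Let $Qe_j=\lambda_je_j$, where $(\lambda_j)$ is a bounded
nonnegative sequence. Then \eqref{OU} is a stochastic heat equation, and $\lambda_j\equiv1$
corresponds to space-time white noise. Hypothesis \ref{hAQ} holds, since
$\Tr Q_t\le\sum_j\lambda_j/(2\pi^2j^2)$.

\begin{corollary}
Suppose that at least three of the $\lambda_j$ are positive, and let $p\ge1$. Equation \eqref{K} has
exactly one mild solution for all data satisfying Hypothesis \ref{hpsi} with $\psi$ of order $p$ if
and only if $p<3$. If in addition some $\lambda_j$ vanishes, then it has at least one mild solution
for all such data if and only if $p<3$.
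\end{corollary}

\begin{proof}
For $p<3$ apply Theorem \ref{th:wp}. For $p\ge3$ apply Theorems \ref{th:many} and \ref{th:none} with
$\beta=0$.
\end{proof}

Nonuniqueness does not require infinitely many variables or a degenerate noise.

\begin{corollary}
Let $h$ be given by \eqref{model}, and let $\varphi$ be the bounded smooth function of Section
\ref{s:ex}. The Cauchy problem
\[
\partial_tu=\tfrac12\Delta u+h(\nabla u)\quad\text{in }(0,1]\times\R^3,\qquad u(0,\cdot)=\varphi,
\]
has a continuum of solutions in $C_b([0,1]\times\R^3)\cap C^{1,2}((0,1]\times\R^3)$.
\end{corollary}

\begin{proof}
Take $H=\R^3$, $A=0$, $Q=\Pi=I$, $T=t_1=1$, $\beta=0$, $\gamma=1/4$ and $N=5$ in Steps 1 and 2 of the
proof of Theorem \ref{th:many}.
\end{proof}

\end{document}
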